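# Which Private Costs Give Linear Convergence? A Rate Classification for a Distributed Primal-Dual Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network minimize a sum of private convex costs $f_i(x)+g_i(C_ix)$. The primal-dual algorithm of Latafat, Stella and Patrinos, which contains the Chambolle–Pock method, converges linearly when all these functions are piecewise linear-quadratic (PLQ). We determine which other functions may be admitted. We work in finite dimension, assume that a primal-dual solution exists, and use constant stepsizes satisfying the usual strict condition. A family of closed convex functions, mixed freely with PLQ functions, guarantees linear convergence uniformly over bounded sets of initial states if and only if each member and its conjugate have locally polyhedral subdifferentials and quadratic growth. For a finite family of semialgebraic functions, the worst-case rate of the primal-dual iterates is of one of three types. It is linear; or it is exactly $k^{-1/(p-2)}$, with $p$ independent of the network; or it is polynomial with exponent $2^{-\Theta(m)}$, where $m$ counts the non-PLQ terms. The type is determined by the individual functions. The lower bounds hold for all admissible stepsizes, on problems with a unique primal-dual solution.

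## I. Introduction

This paper concerns the speed at which a network of $N$ agents solves

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad\sum_{i=1}^N f_i(x)+g_i(C_ix),\tag{1}$$

where agent $i$ alone knows the matrix $C_i$ and the proper closed convex functions $f_i,g_i$. In learning problems these functions are losses and regularizers. In predictive control they encode stage costs, constraints and terminal sets.

Latafat, Stella and Patrinos [1] derived a distributed algorithm for (1) from asymmetric forward-backward-adjoint splitting [2]. It uses proximal mappings, matrix-vector products and exchanges between neighbors, and it contains the method of [3]. They proved linear convergence when every $f_i$ and $g_i$ is PLQ.

This hypothesis is well suited to networks because it is *private*. Each agent can check it without knowing the other costs or the solution. However, it excludes the logistic loss, ellipsoidal constraints and the Euclidean norm. It is noted in [1] that weaker conditions should suffice. We ask for the weakest private condition, and for the rate when it fails.

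Many sufficient conditions are known. The PLQ case rests on Robinson's theorem on polyhedral mappings [4]. Luo and Tseng [5] treated smooth losses composed with matrices. Zhou and So [6] and Drusvyatskiy and Lewis [7] obtained error bounds by combining growth properties of the individual terms with polyhedrality or strict complementarity; see [8] for ADMM. Our sufficient condition is a primal-dual version of this idea. Recent results for conic problems [9], [10] assume strict complementarity or nondegeneracy, which are properties of the whole instance.

In the converse direction, subregularity is known to be necessary for suitable forms of linear convergence of a given iteration [11]. This too is a statement about one instance. Hölder error bounds give polynomial upper bounds on the rate [12]. Sturm [13] showed that for linear matrix inequalities the exponent of the error bound can be exponentially small, and facial reduction extends such bounds to other cones [14]. We borrow both the chaining of tangencies and facial reduction from that literature. We know of no earlier necessary and sufficient condition on the individual functions.

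We assign an *order* in $[2,\infty]$ to each convex function and prove the following.

1. The functions with locally polyhedral subdifferentials and quadratic growth, on both the primal and the conjugate side, form the largest class that contains the PLQ functions and guarantees uniform linear convergence. Any other function fails against a single PLQ neighbor.
2. For a finite semialgebraic family whose largest order is $p\in(2,\infty)$, the primal-dual error is $O(k^{-1/(p-2)})$ on every network. This rate is attained with two agents.
3. If such a family has a member of infinite order, such as the Euclidean norm on $\mathbb R^2$, the worst-case exponent decays exponentially in the number of non-PLQ terms, and no faster.

These are worst-case statements about rates. The constants depend on the instance.

Section II fixes the setting. Section III contains the algorithm and the three theorems. Section IV classifies common costs.

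## II. Problem Formulation

**Assumption 1.** The functions $f_i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and $g_i:\mathbb R^{r_i}\to\mathbb R\cup\{\infty\}$ are proper, closed and convex. The communication graph is undirected and connected.

An agent may have no composite term, in which case $r_i=0$. Let $\mathcal N_i$ be the set of neighbors of agent $i$, and give each agent a copy $x_i$ of the variable. Orient the edges, and let $A$ map $\boldsymbol x=(x_1,\dots,x_N)$ to the differences $x_i-x_j$ along them.

The composite terms have multipliers $\boldsymbol y=(y_1,\dots,y_N)$, and the constraint $A\boldsymbol x=0$ has multiplier $w$. We call $u=(\boldsymbol x,\boldsymbol y,w)$ the *state* and set

$$K=\begin{bmatrix}\operatorname{blkdiag}(C_1,\dots,C_N)\\ A\end{bmatrix},\qquad M=\begin{bmatrix}0&K^\top\\-K&0\end{bmatrix},\qquad \psi(u)=\sum_{i=1}^N f_i(x_i)+g_i^*(y_i).$$

The primal-dual optimality conditions read

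$$0\in Tu:=\partial\psi(u)+Mu.\tag{2}$$

The operator $T$ is maximally monotone, so its zero set $Z$ is closed and convex.

**Assumption 2.** The set $Z$ is nonempty.

This holds if (1) has a minimizer and the relative interior condition of [1] is satisfied: some $x$ has $x\in\operatorname{ri}\operatorname{dom}f_i$ and $C_ix\in\operatorname{ri}\operatorname{dom}g_i$ for all $i$. We call an instance *regular* if it satisfies this condition and $Z$ is a single point.

A convex function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Let $\mathcal C$ be a family of proper closed convex functions. A *$\mathcal C$-problem* is an instance of (1) satisfying Assumptions 1 and 2 in which each $f_i$ and $g_i$ is PLQ or belongs to $\mathcal C$. The graph, the dimensions and the matrices are arbitrary.

We write $d(\cdot,X)$ for the distance to $X$, $\delta_X$ for its indicator and $N_X$ for its normal cone. The letters $c,c'$ denote positive constants that may change between formulas.

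## III. Convergence Rates of the Distributed Algorithm

Fix $\theta\ge0$ and positive stepsizes $\sigma_i$, $\tau_i$ and $\kappa_{ij}=\kappa_{ji}$.

**Algorithm 1** ([1]). Start from $x_i^0,y_i^0,\rho_i^0$ with $\sum_i\rho_i^0=0$. At iteration $k$, agent $i$ computes

$$\begin{aligned}
x_i^{k+1}&=\operatorname{prox}_{\sigma_if_i}\big(x_i^k-\sigma_i\rho_i^k-\sigma_iC_i^\top y_i^k\big),\\
\hat y_i^k&=\operatorname{prox}_{\tau_ig_i^*}\big(y_i^k+\tau_iC_i(\theta x_i^{k+1}+(1-\theta)x_i^k)\big),\\
y_i^{k+1}&=\hat y_i^k+(2-\theta)\tau_iC_i(x_i^{k+1}-x_i^k),\\
\rho_i^{k+1}&=\rho_i^k+\textstyle\sum_{j\in\mathcal N_i}\kappa_{ij}\big(2x_i^{k+1}-x_i^k-2x_j^{k+1}+x_j^k\big).
\end{aligned}$$

Let $\Sigma$ and $\Pi$ be the diagonal matrices of the $\sigma_i$ and the $\kappa_{ij}$. Let $\Gamma$ be the diagonal matrix of all dual stepsizes $\tau_i,\kappa_{ij}$. We call the parameters *admissible* if

$$(\theta^2-3\theta+3)\,\|\Gamma^{1/2}K\Sigma^{1/2}\|^2<1.\tag{3}$$

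The strict stepsize condition of [1] implies (3). Admissibility is assumed throughout.

Since the graph is connected, $\boldsymbol\rho^0=A^\top w^0$ for some $w^0$. Then $\boldsymbol\rho^k=A^\top w^k$, where $w^{k+1}=w^k+\Pi A(2\boldsymbol x^{k+1}-\boldsymbol x^k)$. One iteration is therefore a continuous map $u\mapsto u^+$. Define

$$\hat u=\big(\boldsymbol x^+,\ \hat{\boldsymbol y},\ w+\Pi A(\theta\boldsymbol x^++(1-\theta)\boldsymbol x)\big),\qquad e=u-\hat u.$$

The next lemma is essentially the analysis of [2]. We keep an inner product that is usually discarded.

**Lemma 1.** *There are matrices $S\succ0$, $H$ and $W$, with $W$ invertible, such that $He\in T\hat u$ and $u^+=u-We$. For any two states $u,u'$,*

$$\|u^+-u'^+\|_S^2\le\|u-u'\|_S^2-2\langle H(e-e'),\hat u-\hat u'\rangle-c\|e-e'\|^2.\tag{4}$$

*Moreover, $\|e\|\le c\|r\|$ for every $r\in Tu$. The iterates converge to some $u^\infty\in Z$, and*

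$$\|u^k-u^\infty\|_S\le2d_S(u^k,Z),\qquad\|u^{k+1}-u^k\|_S\le\frac{c\,d_S(u^0,Z)}{\sqrt{k+1}},\tag{5}$$

*where $d_S$ is the distance in the norm $\|\cdot\|_S$.*

*Proof.* Take

$$H=\begin{bmatrix}\Sigma^{-1}&-K^\top\\(1-\theta)K&\Gamma^{-1}\end{bmatrix},\qquad W=\begin{bmatrix}I&0\\(2-\theta)\Gamma K&I\end{bmatrix},\qquad S=\begin{bmatrix}\Sigma^{-1}+(2-\theta)K^\top\Gamma K&-K^\top\\-K&\Gamma^{-1}\end{bmatrix}.$$

The optimality conditions of the proximal steps give $He\in T\hat u$. Direct computation gives $u^+=u-We$ and $SW=H$. For $e=(a,b)$,

$$\begin{aligned}
\|e\|_S^2&=\|a\|^2_{\Sigma^{-1}}-(\theta-1)\|Ka\|_\Gamma^2+\|b-\Gamma Ka\|^2_{\Gamma^{-1}},\\
2\langle e,He\rangle-\|We\|_S^2&=\|a\|^2_{\Sigma^{-1}}-(\theta^2-3\theta+3)\|Ka\|_\Gamma^2+\|b-\Gamma Ka\|^2_{\Gamma^{-1}}.
\end{aligned}$$

Both forms are positive definite, by (3) and $\theta-1\le\theta^2-3\theta+3$. Expanding $\|(u-u')-W(e-e')\|_S^2$ gives (4). Its inner product is nonnegative by monotonicity, so the iteration is nonexpansive in $\|\cdot\|_S$.

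If $r\in Tu$, monotonicity gives $\langle He,e\rangle\le\langle r,e\rangle$, and hence $\|e\|\le c\|r\|$. Thus $e=0$ exactly on $Z$.

Taking $u'\in Z$ in (4) shows that $\|u^k-u'\|_S$ is nonincreasing and that $\sum_k\|e^k\|^2\le c\,d_S(u^0,Z)^2$. Every cluster point therefore lies in $Z$. Convergence and the first bound in (5) follow. The second bound follows because $\|u^{k+1}-u^k\|_S$ is nonincreasing. ∎

We say that convergence is *uniformly linear* if, for every bounded set of initial states, there are $c>0$ and $\eta<1$ with

$$\|u^k-u^\infty\|\le c\,\eta^k\,d(u^0,Z)\quad\text{for all }k.$$

A single sequence converges *R-linearly* if its error is $O(\eta^k)$ for some $\eta<1$.

**Lemma 2.** *Let $p\ge2$. Suppose that for each $\bar u\in Z$ there is $c$ such that*

$$d(u,Z)^p\le c\big(\|r\|^2+\langle r,u-u'\rangle\big)\tag{6}$$

*whenever $r\in Tu$, $u'\in Z$, and $(u,u',r)$ is close enough to $(\bar u,\bar u,0)$. Then convergence is uniformly linear if $p=2$, and $\|u^k-u^\infty\|=O(k^{-1/(p-2)})$ if $p>2$.*

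*Proof.* Let $u$ be near $\bar u$, and let $u'$ be its projection onto $Z$ in $\|\cdot\|_S$. By continuity, (6) applies to $(\hat u,u',He)$. Together with (4), it gives

$$d_S(u,Z)^p\le c\big(\|e\|^2+\langle He,\hat u-u'\rangle\big)\le c'\big(d_S(u,Z)^2-d_S(u^+,Z)^2\big).$$

The outer inequality extends to any compact set of states. Indeed, finitely many such neighborhoods cover its intersection with $Z$, and $\|e\|$ is bounded away from zero on the remainder.

Trajectories from a bounded set stay bounded. Hence $D_k=d_S(u^k,Z)^2$ satisfies $D_{k+1}\le D_k-cD_k^{p/2}$. For $p=2$ this is geometric decay. For $p>2$, as long as $D_k>0$, the quantity $D_k^{1-p/2}$ grows by at least $c(p/2-1)$ per step. Now use (5). ∎

### A. A Private Sufficient Condition

**Definition 1** (Gap function). Let $\bar v\in\partial f(\bar x)$. The *gap functions* of $f$ at $(\bar x,\bar v)$ are

$$a\mapsto f(\bar x+a)-f(\bar x)-\langle\bar v,a\rangle\qquad\text{and}\qquad a\mapsto f^*(\bar v+a)-f^*(\bar v)-\langle\bar x,a\rangle.$$

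We call them primal and dual, respectively.

Gap functions are closed, convex and nonnegative. Their zero sets are $\partial f^*(\bar v)-\bar x$ and $\partial f(\bar x)-\bar v$. If $\varphi$ is a gap function of $f$ and $\varphi(a_0)=0$, then $\varphi(a_0+\cdot)$ is also a gap function of $f$. We call this *recentering*.

**Definition 2** (Order). For $p\ge2$, the class $\mathcal F_p$ consists of the proper closed convex functions for which every gap function $\varphi$, with zero set $X$, satisfies:

- **(a)** $X$ coincides with a polyhedron near the origin;
- **(b)** $\varphi(a)\ge c\,d(a,X)^p$ near the origin, for some $c>0$.

The *order* of $f$ is the infimum of the $p$ with $f\in\mathcal F_p$. It is $\infty$ if there is no such $p$.

By recentering, (a) says that all sets $\partial f(x)$ and $\partial f^*(v)$ are *locally polyhedral*: they agree with a polyhedron near each of their points. The classes $\mathcal F_p$ increase with $p$. Each is closed under conjugation and separable sums.

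**Lemma 3** (cf. [15]). *If $d(a,X)\le c\|\xi\|$ for all $\xi\in\partial\varphi(a)$ with $(a,\xi)$ near zero, then (b) holds with $p=2$. Every proper convex PLQ function belongs to $\mathcal F_2$.*

*Proof.* Put $\hat a=\operatorname{prox}_\varphi(a)$ and $\xi=a-\hat a\in\partial\varphi(\hat a)$. Both tend to zero with $a$, and $\|\xi\|^2\le2\varphi(a)$. The first claim follows from $d(a,X)\le(1+c)\|\xi\|$.

The conjugate of a PLQ function is PLQ. Its subdifferential has polyhedral values and a piecewise polyhedral graph [16, 10.21, 11.14, 12.30]. The required inequality is then Robinson's theorem [4]. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let all $f_i,g_i$ belong to $\mathcal F_p$. For all admissible parameters, Algorithm 1 converges uniformly linearly if $p=2$, and $\|u^k-u^\infty\|=O(k^{-1/(p-2)})$ if $p>2$.*

*Proof.* We verify (6). Note that $\psi\in\mathcal F_p$. Fix $\bar u\in Z$ and put

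$$\bar v=-M\bar u,\qquad X=\partial\psi^*(\bar v),\qquad Y=\partial\psi(\bar u).$$

Let $\varphi_1,\varphi_2$ be the primal and dual gap functions of $\psi$ at $(\bar u,\bar v)$. For any $u,r$ and $v=r-Mu$, skew-symmetry of $M$ gives

$$\varphi_1(u-\bar u)+\varphi_2(v-\bar v)=\big[\psi(u)+\psi^*(v)-\langle u,v\rangle\big]+\langle r,u-\bar u\rangle.\tag{7}$$

The bracket vanishes exactly when $r\in Tu$. Taking $r=0$ shows that

$$Z=\{u\in X:\ -Mu\in Y\}.\tag{8}$$

By (a), the sets $X$ and $Y$ agree with polyhedra near $\bar u$ and $\bar v$. Let $r\in Tu$ with $(u,r)$ near $(\bar u,0)$. Hoffman's bound for linear systems [17], followed by (b) and (7), gives

$$d(u,Z)\le c\big(d(u,X)+d(-Mu,Y)\big)\le c'\big(\|r\|+\langle r,u-\bar u\rangle^{1/p}\big).$$

It remains to replace $\bar u$ by a nearby solution $u'$. By (8), $Z$ agrees near $\bar u$ with a cone with apex $\bar u$. So $2u'-\bar u\in Z$, and monotonicity gives $\langle r,u-2u'+\bar u\rangle\ge0$. Equivalently,

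$$\langle r,u-\bar u\rangle\le2\langle r,u-u'\rangle.$$

This proves (6), and Lemma 2 applies. ∎

The inner product in (6) matters when $p>2$. Using only the resulting Hölder bound $d(u,Z)^{p-1}\le c\|r\|$, in the manner of [12], would give half the exponent.

### B. Necessity

We first locate the failure of Definition 2 at a single point. Part (i) below is Klee's characterization of locally polyhedral sets [18]; a proof is included. For a gap function $\varphi$ with zero set $X$, define

$$\mu_\varphi(t)=\min\big\{1,\ \inf\{\varphi(a):a\in N_X(0),\ \|a\|=t\}\big\}.$$

This is positive for $t>0$, by lower semicontinuity.

**Lemma 4.**

*(i) If (a) fails for some gap function of $f$, then there are a gap function of $f$, with zero set $X$, and a unit vector $\mathsf d$ such that*

$$t\mathsf d\notin X\ \text{ for all }t>0,\qquad d(t\mathsf d,X)=o(t)\ \text{ as }t\downarrow0.\tag{9}$$

*(ii) If (a) holds for all gap functions of $f$, then $f\in\mathcal F_p$ if and only if each of them satisfies $\liminf_{t\downarrow0}\mu_\varphi(t)/t^p>0$.*

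*Proof.* (i) Any unit vector in the closure of $\operatorname{cone}X$ but outside $\operatorname{cone}X$ satisfies (9). By recentering, it suffices to prove that a closed convex set $X$ is locally polyhedral if $\operatorname{cone}(X-x)$ is closed for every $x\in X$. This property passes to intersections with affine subspaces. We use induction on $\dim X$.

Take $x=0$ and $\mathcal K=\operatorname{cone}X$. Given $y\in\mathcal K$, scale it so that $2y\in X$. Then

$$\operatorname{cone}(\mathcal K-y)=\mathcal K+\mathbb Ry=\operatorname{cone}(X-y),$$

so $\mathcal K$ has the same property. Write $\mathcal K$ as the orthogonal sum of a subspace and a pointed cone. If the pointed cone is nonzero, it has a compact base, which is an affine section of $\mathcal K$ of smaller dimension. By induction the base is locally polyhedral, hence a polytope.

Thus $\mathcal K$ is generated by finitely many points of $X$. The convex hull of these points and $0$ is a neighborhood of $0$ in $\mathcal K$. So $X$ and $\mathcal K$ agree near $0$.

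(ii) The condition is necessary because $d(a,X)=\|a\|$ on $N_X(0)$. Conversely, suppose that (b) fails. Then there are $a_l\to0$ with $t_l=d(a_l,X)>0$ and $\varphi(a_l)=o(t_l^p)$.

Near $0$, the set $X$ is a polyhedral cone. Pass to a subsequence along which the projections $b_l$ of $a_l$ onto $X$ lie in the relative interior of one face $F$ of this cone. Fix a small $a_0\in\operatorname{ri}F$. Then $a_l-b_l\in N_X(a_0)$, and $2a_0-b_l\in X$ for large $l$. By convexity,

$$\varphi\big(a_0+\tfrac12(a_l-b_l)\big)\le\tfrac12\varphi(a_l)+\tfrac12\varphi(2a_0-b_l)=o(t_l^p).$$

So the condition fails for $\varphi(a_0+\cdot)$. ∎

We now turn such a failure into an instance of (1).

**The test problem.** Let $\varphi$ be a gap function of $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ at $(\bar x,\bar v)$, with zero set $X$. Let $\mathsf d$ be a unit vector and $m\ge1$. Write $a_{[j]}$ for the $j$-th block of $a\in(\mathbb R^n)^m$. Let $P\subset(\mathbb R^n)^m$ be a polytope such that

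$$P\cap X^m=\{0\},\qquad\langle a_{[1]},\mathsf d\rangle>0\ \text{ for all }a\in P\setminus\{0\}.\tag{10}$$

Define

$$\Phi(a)=\sum_{j=1}^m\varphi(a_{[j]}),\qquad q(a)=\tfrac12d(a,P)^2,\qquad\Theta=\Phi+q.$$

With $\bar x$ and $\bar v$ repeated in each block, set

$$h(x)=\begin{cases}q(x-\bar x)-\langle\bar v,x\rangle&\text{if $\varphi$ is primal},\\ q^*(\bar x-x)-\langle\bar v,x\rangle&\text{if $\varphi$ is dual}.\end{cases}$$

Here $q^*$ is $\frac12\|\cdot\|^2$ plus the support function of $P$. So $h$ is finite and PLQ in both cases.

The test problem has variable $x\in(\mathbb R^n)^m$ and is posed on a star with $N=m+1$ agents. Leaf $j$ has $f_j=0$, $g_j=f$ and $C_jx=x_{[j]}$. The center has $f_N=h$ and no composite term.

**Lemma 5.** *The test problem is regular. Suppose that, for $t$ in a set $\mathcal T\subset(0,1)$ accumulating at $0$, there are points*

$$a(t)=t(\mathsf d,0,\dots,0)+o(t)\quad\text{with}\quad\Theta(a(t))\le\omega(t)t^2,\qquad0<\omega(t)\to0.\tag{11}$$

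*Then the following hold for all admissible parameters, where $u^\star$ is the solution.*

*(i) Convergence is not uniformly linear.*

*(ii) If $\mathcal T$ contains an interval $(0,t_0)$, there is a nonempty open set of initial states from which neither $u^k$ nor $\boldsymbol x^k$ converges R-linearly.*

*(iii) If in addition $\omega(t)=ct^{p-2}$ with $p>2$, these trajectories satisfy $\|u^k-u^\star\|\ge c'k^{-1/(p-2)}$ for all large $k$.*

*Proof.* *Step 1: reduction to two graphs.* Put

$$\mathcal G_f=\{(x,v):v_{[j]}\in\partial f(x_{[j]})\ \text{for all }j\},\qquad\mathcal G_h=\{(x,v):-v\in\partial h(x)\}.$$

Let $E(x,v)$ be the state with $x_i=x$, $y_j=v_{[j]}$ and $w_j=C_j^\top v_{[j]}$. With $(A\boldsymbol x)_j=x_N-x_j$, the inclusion $r\in Tu$ reads

$$r^1_j=C_j^\top y_j-w_j,\quad r^2\in\partial h(x_N)+\textstyle\sum_jw_j,\quad r^3_j\in\partial f^*(y_j)-C_jx_j,\quad r^4_j=x_j-x_N.$$

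This gives two facts.

- **(A)** If $r\in Tu$, there are $(x,v)\in\mathcal G_f$ and $(x',v')\in\mathcal G_h$ with $\|(x,v)-(x',v')\|+\|u-E(x',v')\|\le c\|r\|$. Indeed, take $x_{[j]}=C_jx_j+r_j^3$, $v_{[j]}=y_j$, $x'=x_N$ and $v'=\sum_jw_j-r^2$.
- **(B)** If $(x,v)\in\mathcal G_f$ and $(x',v')\in\mathcal G_h$, then $T(E(x',v))$ contains a vector of norm $\|(x,v)-(x',v')\|$.

Use coordinates $(a,b)=(x-\bar x,v-\bar v)$ if $\varphi$ is primal, and $(a,b)=(v-\bar v,x-\bar x)$ if it is dual. In both cases

$$\mathcal G_f=\{b\in\partial\Phi(a)\},\qquad\mathcal G_h=\{b=-\nabla q(a)\}.$$

At a common point, $a$ minimizes $\Theta$. By (10), the only common point is $a=b=0$. Facts (A) and (B) show that $u^\star=E(\bar x,\bar v)$ is the only solution. The relative interior condition holds because $h$ is finite and the leaves act on different blocks.

Write $z=u-u^\star$ and $E(x,v)=u^\star+J(a,b)$, where $J$ is linear and injective. Every state splits into $n$-vectors labeled by a block index $j$. The matrices $K,\Sigma,\Gamma$ combine these vectors with scalar coefficients and never mix labels. Hence

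$$\langle J(a,0),J(a',0)\rangle_S=\sum_js_j\langle a_{[j]},a'_{[j]}\rangle\quad\text{for some }s_j>0.\tag{12}$$

Let $\boldsymbol d=J((\mathsf d,0,\dots,0),0)$. For the rest of the proof, states carry the inner product of $S$, scaled so that $\|\boldsymbol d\|=1$. Put $R(z)=\|u^+-u\|$.

*Step 2: slow states make an acute angle with $\boldsymbol d$.* We claim that for some $\gamma\in(0,\frac12)$,

$$0<\|z\|\le\gamma\ \text{ and }\ R(z)\le\gamma\|z\|\quad\Longrightarrow\quad\langle z,\boldsymbol d\rangle>2\gamma\|z\|.\tag{13}$$

Otherwise there is a sequence with $s=\|z\|\to0$, $R(z)=o(s)$ and $\limsup\langle z,\boldsymbol d\rangle/s\le0$. Along it $e=o(s)$. Apply (A) to $He\in T\hat u$. We obtain $b\in\partial\Phi(a)$ and $b'=-\nabla q(a')$, with all four vectors $O(s)$, such that

$$(a,b)-(a',b')=o(s),\qquad z=J(a',b')+o(s).$$

Since $0\in\partial\Phi(0)$, we have $\langle a,b\rangle\ge0$. Since $0\in P$, the projection inequality gives

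$$d(a',P)^2=\|b'\|^2\le-\langle a',b'\rangle=-\langle a,b\rangle+o(s^2)\le o(s^2).$$

Along a subsequence, therefore, $z/s\to J(a^\circ,0)$ for some nonzero $a^\circ$ in the closed cone $\operatorname{cone}P$. By (10) and (12), this limit has positive inner product with $\boldsymbol d$, a contradiction.

*Step 3: almost fixed points.* There is $c_0$ with the following property. For each $\varepsilon>0$ and all sufficiently small $t\in\mathcal T$, some $\zeta_t$ satisfies

$$\|\zeta_t-t\boldsymbol d\|\le c_0\varepsilon t,\qquad R(\zeta_t)\le c_0\,\omega(t)\,t/\varepsilon.\tag{14}$$

To see this, take $t$ so small that $\omega=\omega(t)\le\varepsilon^2$ and the $o(t)$ term in (11) is at most $\varepsilon t$. Put $\lambda=\varepsilon^2/\omega$ and $\hat a=\operatorname{prox}_{\lambda\Theta}(a(t))$. Then

$$\Theta(\hat a)+\frac{\|\hat a-a(t)\|^2}{2\lambda}\le\omega t^2.$$

So $\|\hat a-a(t)\|\le\sqrt2\,\varepsilon t$, and $b'=-\nabla q(\hat a)$ has norm at most $\sqrt2\,\varepsilon t$. The subgradient $\xi=(a(t)-\hat a)/\lambda\in\partial\Theta(\hat a)$ has norm at most $\sqrt2\,\omega t/\varepsilon\le\sqrt2\,\varepsilon t$.

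Now $(\hat a,b'+\xi)\in\mathcal G_f$ and $(\hat a,b')\in\mathcal G_h$. Fact (B) and the bound $\|e\|\le c\|r\|$ of Lemma 1 give (14).

Fix $\varepsilon=\gamma^2/(2c_0)$. By nonexpansiveness, every trajectory satisfies

$$\|z^k-\zeta_t\|\le\|z^0-\zeta_t\|+kR(\zeta_t).\tag{15}$$

Take $z^0=\zeta_t$ and let $t\to0$ in $\mathcal T$. For each fixed $k$ we get $\|z^k\|/\|z^0\|\to1$. This proves (i).

*Step 4: one trajectory is slow at every scale.* Let $\mathcal T\supset(0,t_0)$. For a small $\bar s\le\gamma$, consider the nonempty open set

$$U=\{z:\ 0<\|z\|<\bar s,\ \langle z,\boldsymbol d\rangle>2\gamma\|z\|\}.$$

Let $z^0\in U$, $s=\|z^0\|$ and $t=s/(2\gamma)$. Then $\|z^0-t\boldsymbol d\|^2\le t^2-s^2$, so $\|z^0-t\boldsymbol d\|\le t-\gamma s$. Also $\|\zeta_t-t\boldsymbol d\|\le\gamma s/4$. By (15),

$$\|z^k\|\ge\|\zeta_t\|-\|z^k-\zeta_t\|\ge\gamma s/2-kR(\zeta_t).$$

By (14), there is $c_1>0$, independent of $z^0$, such that

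$$\|z^k\|\ge\gamma s/4\qquad\text{for }k\le L(s):=\big\lfloor c_1/\omega\big(s/(2\gamma)\big)\big\rfloor.\tag{16}$$

Here $L(s)\to\infty$ as $s\to0$. If $\bar s$ is small enough, (5) gives

$$R(z^{L(s)})\le cs/\sqrt{L(s)}\le\gamma\|z^{L(s)}\|.$$

By (13), $z^{L(s)}\in U$, and the argument can be repeated.

Put $k_0=0$ and $k_{l+1}=k_l+L(\|z^{k_l}\|)$. Over each window $[k_l,k_{l+1}]$ the norm falls by a factor of at most $4/\gamma$. The window lengths tend to infinity because $z^k\to0$. Hence $\|z^k\|^{1/k}\to1$.

Suppose that $\boldsymbol x^k$ converged R-linearly. Then so would $w^k$, since its increments are $\Pi A(2\boldsymbol x^{k+1}-\boldsymbol x^k)$. So would $\boldsymbol y^k$, since $C_j^\top y_j^k=w_j^k+(x_j^k-x_j^{k+1})/\sigma_j$. This contradiction proves (ii).

For (iii), let $k\in[k_l,k_{l+1}]$ with $l\ge1$. Then

$$k\ge L(\|z^{k_{l-1}}\|)\ge c\|z^{k_{l-1}}\|^{2-p},\qquad\|z^k\|\ge(\gamma/4)^2\|z^{k_{l-1}}\|.$$

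Combining these inequalities gives the claim. ∎

**Theorem 2.** *Let $f\notin\mathcal F_2$ be proper, closed and convex. There is a regular two-agent $\{f\}$-problem on which Algorithm 1 fails to converge uniformly linearly for every admissible choice of parameters. If $f$ violates (a), the problem can be chosen so that $\boldsymbol x^k$ also fails to converge R-linearly from a nonempty open set of initial states.*

*Consequently, convergence is uniformly linear on all $\mathcal C$-problems if and only if $\mathcal C\subset\mathcal F_2$.*

*Proof.* We use Lemma 5 with $m=1$.

If $f$ violates (a), take $\varphi$ and $\mathsf d$ from Lemma 4(i). Let $P$ be the segment $[0,\mathsf d]$, and let $a(t)$ be the projection of $t\mathsf d$ onto $X$. By (9), conditions (10) and (11) hold with $\mathcal T=(0,1)$.

Otherwise Lemma 4(ii) gives a gap function and points $a(t)\in N_X(0)$ with $\|a(t)\|=t$ and $\varphi(a(t))=o(t^2)$, along a sequence $t\to0$. Pass to a subsequence with $a(t)/t\to\mathsf d\in N_X(0)$, and take

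$$P=\{a:\ \|a-\langle a,\mathsf d\rangle\mathsf d\|_\infty\le\langle a,\mathsf d\rangle\le1\}.\tag{17}$$

Since $\langle\cdot,\mathsf d\rangle\le0$ on $X$, condition (10) holds. Since $a(t)\in P$ for small $t$, so does (11).

The last assertion follows from Theorem 1 and Lemma 3. ∎

### C. Semialgebraic Costs

A function is *semialgebraic* if its epigraph is a finite Boolean combination of sets defined by polynomial inequalities. For such functions we obtain the full classification, with lower bounds along individual trajectories.

We use three standard facts [19].

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers conjugates, subdifferentials, distances and infima.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic curve on $(0,t_0)$ has a limit at $0$.
- **(S3)** Each member of a semialgebraic family of positive functions on $(0,1)$ is asymptotic to $ct^\beta$ as $t\downarrow0$. Only finitely many exponents $\beta$ occur in the family.

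We say that a problem is *$\alpha$-slow* if, for every admissible choice of parameters, there is a nonempty open set of initial states from which

$$\liminf_{k\to\infty}k^{\alpha}\|u^k-u^\infty\|>0.$$

**Theorem 3.** *Let $\mathcal C$ be a nonempty finite family of proper closed convex semialgebraic functions, and let $p$ be the largest of their orders. The upper bounds below hold for all admissible parameters and initial states.*

*(i) If $p=2$, convergence is uniformly linear on every $\mathcal C$-problem.*

*(ii) If $2<p<\infty$, then $\|u^k-u^\infty\|=O(k^{-1/(p-2)})$ on every $\mathcal C$-problem. Some regular two-agent $\mathcal C$-problem is $\frac1{p-2}$-slow.*

*(iii) If $p=\infty$, there are $\Lambda_1,\Lambda_2>1$, depending only on $\mathcal C$, such that the following hold for every $m\ge1$. On every $\mathcal C$-problem with at most $m$ non-PLQ terms,*

$$\|u^k-u^\infty\|=O\big(k^{-1/\Lambda_2^{m}}\big).$$

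*Some regular $\mathcal C$-problem with $m$ non-PLQ terms and $m+1$ agents is $\frac1{2\Lambda_1^m-2}$-slow.*

*Case (iii) occurs exactly when some member of $\mathcal C$ violates (a). The primal sequence $\boldsymbol x^k$ converges R-linearly on all $\mathcal C$-problems, from all initial states, if and only if $p=2$.*

*Proof.* Suppose first that all members satisfy (a). By (S1), the functions $\mu_\varphi$ form finitely many semialgebraic families. By (S3) and Lemma 4(ii), $p$ is the maximum of $2$ and their finitely many exponents, and $\mathcal C\subset\mathcal F_p$. Theorem 1 gives (i) and the upper bound in (ii).

*Lower bound in (ii).* Some gap function has $\mu_\varphi(t)\sim ct^p$. By (S2), we can select minimizers $a(t)\in N_X(0)$ in the definition of $\mu_\varphi$ such that $a(t)/t$ has a limit $\mathsf d$. Apply Lemma 5(iii) with the polytope (17).

Suppose from now on that some member violates (a). Then $p=\infty$.

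*Lower bound in (iii).* Take $X$ and $\mathsf d$ from Lemma 4(i). By (9) and (S3), $d(t\mathsf d,X)\sim ct^\beta$ with $\beta>1$. Fix $\Lambda_1\in(1,\beta)$.

Project $2t\mathsf d$ onto $X$, and shrink the result toward the origin until its inner product with $\mathsf d$ equals $t$. For small $t$ this gives a point $\chi(t)$ with

$$\chi(t)\in X,\qquad\langle\chi(t),\mathsf d\rangle=t,\qquad\|\chi(t)-t\mathsf d\|\le t^{\Lambda_1}.\tag{18}$$

For $a\in(\mathbb R^n)^m$, write $t_j=\langle a_{[j]},\mathsf d\rangle$ and $t_{m+1}=0$. Define the polytope

$$P=\big\{a:\ 1\ge t_1\ge\dots\ge t_m\ge0,\ \ \|a_{[j]}-t_j\mathsf d\|_\infty\le t_{j+1}\ \text{for }j=1,\dots,m\big\}.$$

If $a\in P$ and $t_1=0$, then $a=0$. If $a\in P\cap X^m$, then $a_{[m]}=t_m\mathsf d$, so $t_m=0$ by (9). Repeating this for $j=m-1,\dots,1$ gives $a=0$. Thus (10) holds.

Put $a(t)_{[j]}=\chi(t^{\Lambda_1^{j-1}})$. Then $a(t)\in X^m$ and $a(t)=t(\mathsf d,0,\dots,0)+o(t)$. Replacing its last block by $t_m\mathsf d$ gives a point of $P$. Hence

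$$\Theta(a(t))\le\tfrac12t^{2\Lambda_1^m},$$

and Lemma 5(iii) applies with exponent $2\Lambda_1^m$.

*Upper bound in (iii).* Call a set a *section* if it is the intersection of an affine subspace with some $\partial f(x)$ or $\partial f^*(v)$, where $f\in\mathcal C$. There is $\nu\ge2$, depending only on $\mathcal C$, with two properties.

- Every gap function of a member of $\mathcal C$ satisfies (b) with exponent $\nu$.
- If a linear function $\ell$ attains its minimum over a section $\Omega$, with minimizing set $F$, then $d(x,F)^\nu\le c\,(\ell(x)-\min_\Omega\ell)$ on bounded subsets of $\Omega$.

To obtain $\nu$, minimize $\varphi$, or $\ell-\min_\Omega\ell$ on $\Omega$, over the points of a closed ball at distance at least $t$ from its zero set. Capped at $1$, these minima are positive and nondecreasing in $t$, and they form semialgebraic families. So (S3) applies. Note that $F$ is again a section.

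Let $\Omega$ be the product of a Euclidean space and sections whose dimensions sum to $D$. Let $Q$ be a polyhedron that meets $\Omega$, and put $\Delta(\zeta)=d(\zeta,\Omega)+d(\zeta,Q)$. We claim that, on bounded sets,

$$d(\zeta,\Omega\cap Q)\le c\,\Delta(\zeta)^{\nu^{-D}}.\tag{19}$$

We argue by induction on $D$. If $Q$ meets $\operatorname{ri}\Omega$, as it does when $D=0$, the bound holds with exponent one [20].

Otherwise, by polyhedral separation [21, Theorem 20.2], there is a linear function $\ell$, nonconstant on $\Omega$, with $\max_Q\ell=\min_\Omega\ell$. Its set $F$ of minimizers on $\Omega$ is a product of the same kind with smaller $D$, and $F\cap Q=\Omega\cap Q$. At the projection of $\zeta$ onto $\Omega$, the function $\ell$ exceeds its minimum by at most $c\Delta(\zeta)$. The second property of $\nu$, applied to each factor, gives $d(\zeta,F)\le c\Delta(\zeta)^{1/\nu}$. The induction hypothesis for $F$ now proves (19).

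Fix $\bar u\in Z$ and take $X,Y$ as in the proof of Theorem 1. Formulas (7) and (8) hold for any closed convex $\psi$. For $r\in Tu$ with $(u,r)$ near $(\bar u,0)$, formula (7) and the first property of $\nu$ give

$$d(u,X)+d(-Mu,Y)\le c\|r\|^{1/\nu}.$$

The set $X\times Y$ is a product of polyhedra and at most $2m$ sections. Let $\Omega$ impose the section constraints on $(u,v)$. Let $Q$ impose the polyhedral constraints and the equation $v=-Mu$.

Apply Hoffman's bound to $Q$, and then (19), at $\zeta=(u,-Mu)$. If the members of $\mathcal C$ have at most $n_0$ variables, then (8) yields

$$d(u,Z)\le c\|r\|^{1/\nu^{2mn_0+1}}.$$

So (6) holds with exponent $2\nu^{2mn_0+1}$. Lemma 2 gives the stated bound with $\Lambda_2=\nu^{2n_0+2}$.

The assertion about $\boldsymbol x^k$ follows from (i) and Lemma 5(ii). ∎

Lemma 1 also holds for the proximal point iteration $u^+=(I+T)^{-1}u$, with $H=W=S=I$. All statements about $u^k$ therefore hold for that method too. Solving the coupled proximal subproblem exactly does not change the classification.

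## IV. Examples

Besides the PLQ functions, $\mathcal F_2$ contains two useful groups of costs.

*Smooth losses and barriers.* Let $f$ be essentially smooth and twice continuously differentiable, with positive definite Hessian on the interior of its domain. Then $\nabla f$ is a diffeomorphism between open sets. Condition (a) is trivial, and Lemma 3 gives (b). This covers the logistic loss, the exponential, $x\log x$, $-\log x$ and $-\log\det$.

*Curved constraints with a strongly convex cost.* Let $f=f_0+\delta_\Omega$, where $f_0$ is strongly convex on $\mathbb R^n$ and $\Omega$ is given by finitely many convex inequalities $c_l\le0$ with a Slater point. Assume that all these functions have locally Lipschitz gradients. The primal gap functions are strongly convex, and each $\partial f(x)$ is polyhedral.

For $(x,v)$ in the graph of $\partial f$ near $(\bar x,\bar v)$, write $v=\nabla f_0(x)+\sum_l\lambda_l\nabla c_l(x)$. The multipliers are bounded and are supported on constraints active at $\bar x$. Hence $d(v,\partial f(\bar x))\le c\|x-\bar x\|$, and Lemma 3 applies to the dual gap functions.

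This covers a positive definite quadratic terminal cost on an ellipsoid. By conjugation it also covers the vector Huber loss. Theorem 1 allows any mixture of these functions with PLQ terms and arbitrary matrices $C_i$, without uniqueness or strict complementarity.

Other costs fall into the two slower classes.

*Powers.* For $1<s<\infty$, the function $\sum_j|x_j|^s$ has order $\max\{s,s/(s-1)\}$, as one checks at the origin for the function and its conjugate. Thus the losses $\sum_j|x_j|^4$ and $\sum_j|x_j|^{4/3}$ both have exact worst-case rate $k^{-1/2}$, however many agents use them.

*Norms and sets.* The subdifferential of a norm at $0$ is the dual unit ball. So a norm is either polyhedral or violates (a). The same alternative holds for indicators of compact convex sets and of closed convex cones. By Theorem 2, the PLQ hypothesis of [1] cannot be weakened within these families.

For the Euclidean norm on $\mathbb R^2$, take the dual gap function at $\bar x=0$, $\bar v=(0,-1)$. Its zero set is the unit disc centered at $(0,1)$. Then (18) holds with $\mathsf d=(1,0)$, $\chi(t)=(t,1-\sqrt{1-t^2})$ and $\Lambda_1=2$. With $m$ such norms and one PLQ agent, we obtain

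$$\|u^k-u^\star\|\ge c\,k^{-1/(2^{m+1}-2)}$$

for large $k$, from an open set of initial states. Five planar norms already allow an error of order at least $k^{-1/62}$ on a problem with a unique primal-dual solution. Replacing each norm by its Huber smoothing restores linear convergence, provided the modified problem has a solution. Adding $\frac12\|\cdot\|^2$ to the norm gives no such guarantee, since the subdifferential at $0$ remains a disc.

## V. Conclusions

We have identified the largest class of convex costs that extends the PLQ functions and guarantees uniform linear convergence of Algorithm 1. For finite semialgebraic families we have also classified the worst-case rates outside this class. If all subdifferentials of the costs and their conjugates are locally polyhedral, the worst single function sets the rate. Otherwise the exponent can deteriorate exponentially with the number of non-PLQ terms.

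The results concern constant stepsizes satisfying (3), and they do not describe generic instances. The exact base of the exponential in Theorem 3(iii) remains open, as does the corresponding classification for monotone operators that are not subdifferentials.
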